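\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\intP}{\mathrm{int}\,P}
\newcommand{\tos}{\xrightarrow{\sigma}}

\begin{document}

\title{Weakly Efficient Solutions of Noncoercive Set Optimization Problems with Flat Directions and Arbitrary Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Noncoercive Set Optimization with Flat Directions}
\institute{}
\maketitle

\begin{abstract}
In this paper, we strengthen the noncoercive Weierstrass-type theorem of Fakhar, Hajisharifi and Soltani for set optimization. We remove its convexity and boundedness assumptions, and we replace its attainment assumption by a condition on decreasing sequences. We also allow flat asymptotic directions, without asking that normalized sequences converge in norm. Our asymptotic conditions are necessary and sufficient for the low levels of the problem to be dominated by a bounded set. Two further results describe the role of the spaces. A replacement condition of the original type can be combined with flat directions exactly when the decision space has Opial's property. Arbitrary values can be allowed exactly when the ordered image space has a Lindel\"of-type property, which all separable spaces have.
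\end{abstract}

\section{Introduction}

Objectives whose values are sets arise in economics, finance and decision making under uncertainty. In the approach of Kuroiwa \cite{Ku}, these values are compared as sets. Existence results based on compactness can be found in \cite{HR}, and recent results on approximate solutions over bounded sets in \cite{Han}. Unbounded feasible sets are usually treated by asymptotic analysis; see \cite{HL} for set optimization, \cite{GL,NKT} for vector optimization and \cite{FHS0} for equilibrium problems.

The closest work to ours is that of Fakhar, Hajisharifi and Soltani \cite{FHS}. Their Theorem 5.2 gives a strict weakly $l$-efficient solution of a noncontinuous problem in a Banach space. Besides a regularity condition, it requires a convex feasible set, an image bounded from below, and attainment of the infimum of a Gerstewitz function on every value. At infinity, it requires a replacement condition $(K_q^{set})$ and the absence of \emph{flat directions}, that is, nonzero directions in which the infimum is approached.

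For scalar problems, flat directions were admitted by Baiocchi, Buttazzo, Gastaldi and Tomarelli \cite{BBGT}. They assume that a step backwards along such a direction does no harm, and that normalized sequences converge in norm, so that this step decreases the norm. Auslender \cite{Au} and Penot \cite{Pe} developed this into necessary and sufficient conditions, and Bertsekas and Tseng \cite{BT} gave a finite dimensional version for nested sets. Since exact scalar criteria are known, our contribution in that case lies only in the form of the hypotheses. In the setting of \cite{FHS}, directions are merely weak limits, and a backward step may increase the norm.

Our purpose is to obtain an existence theorem that contains \cite[Theorem 5.2]{FHS}, admits flat directions, and needs no convexity, boundedness or attainment. In section 3, we introduce two asymptotic conditions, prove that they characterize reduction to a bounded set, and show how $(K_q^{set})$ is tied to Opial's property. In section 4, we replace the attainment assumption and determine the ordered spaces in which the values may be arbitrary. Section 5 contains the main result, Theorem \ref{main}, and its comparison with \cite{FHS}.

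\section{Preliminaries and notation}

Let $Y$ be a real Hausdorff topological vector space, $P\neq Y$ a closed convex cone in $Y$, and $q\in\intP$. Let $(E,\|\cdot\|)$ be a Banach space and $\sigma$ a Hausdorff vector topology on $E$, coarser than the norm topology. As in \cite[Theorem 5.2]{FHS}, the closed unit ball $B_E$ is assumed to be $\sigma$-closed and sequentially $\sigma$-compact. The weak topology of a reflexive space is the main example.

We fix a nonempty set $K\subseteq E$ such that every $K_r:=K\cap rB_E$ is $\sigma$-closed, and a map $F:K\rightrightarrows Y$ with nonempty values. We study the problem
$$\mathrm{(SOP)}\qquad \min F(x)\quad\mbox{subject to}\quad x\in K.$$
The lower set less relations $F(x)\leq^lF(z)$ and $F(x)<^lF(z)$ are abbreviated as
$$x\preceq z\iff F(z)\subseteq F(x)+P,\qquad x\prec z\iff F(z)\subseteq F(x)+\intP .$$
The relation $\preceq$ is a preorder, $x\prec z$ implies $x\preceq z$, and $w\preceq x\prec z\preceq v$ implies $w\prec v$. It may happen that $x\prec x$.

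\begin{definition}
A point $\bar x\in K$ is called
\begin{itemize}
\item[(i)] $l$-efficient if $x\preceq\bar x$ implies $\bar x\preceq x$;
\item[(ii)] weakly $l$-efficient, written $\bar x\in l$-$WEff(F)$, if $x\prec\bar x$ implies $\bar x\prec x$;
\item[(iii)] strict weakly $l$-efficient, written $\bar x\in l$-$SWEff(F)$, if no $x\neq\bar x$ satisfies $x\prec\bar x$.
\end{itemize}
\end{definition}
Each of (i) and (iii) implies (ii).

The function $\psi(y):=\sup\{t:y\in tq+P\}$ is real-valued, nondecreasing along $P$ and strictly increasing along $\intP$. Moreover, $\psi(y)>\lambda$ if and only if $y\in\lambda q+\intP$; see \cite{FHS,GL}. By a \emph{scalarization} we mean a function $\varphi:K\to[-\infty,+\infty)$ such that $x\preceq z$ implies $\varphi(x)\leq\varphi(z)$. Two examples are
$$\Psi_F(x):=\inf_{y\in F(x)}\psi(y),\qquad \Theta_F(x):=\inf\{t:tq\in F(x)+P\}.$$
The first is the one used in \cite{FHS}. We put $M:=\inf_K\Psi_F\in[-\infty,+\infty)$. A set $A\subseteq Y$ is $P$-closed if $A+P$ is closed, and $P$-proper if $A+P\ne Y$. It is $P$-bounded if for every neighborhood $U$ of $0$ there is $t>0$ with $A\subseteq tU+P$.

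\begin{lemma}\label{strict}
Let $z\in K$.
\begin{itemize}
\item[(i)] If $\psi$ attains its infimum on $F(z)$, then $x\prec z$ implies $\Psi_F(x)<\Psi_F(z)$.
\item[(ii)] If $F(z)$ is $P$-closed and $P$-proper, then $x\prec z$ implies $\Theta_F(x)<\Theta_F(z)$.
\item[(iii)] In both cases, $z\in l$-$WEff(F)$ implies $z\in l$-$SWEff(F)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) A minimizer of $\psi$ on $F(z)$ lies in $y+\intP$ for some $y\in F(x)$. Hence $\Psi_F(x)\le\psi(y)<\Psi_F(z)$.

(ii) The number $t=\Theta_F(z)$ is finite, since otherwise $F(z)+P=Y$. By closedness, $tq\in F(z)+P\subseteq F(x)+\intP$. The last set is open, so $\Theta_F(x)<t$.

(iii) If $x\prec z$, then $z\prec x$, and so $z\prec z$. This contradicts (i) or (ii). \qed
\end{proof}

Now we recall the notions used in \cite{FHS}. For $A\subseteq E$, the cone $A^\infty_\sigma$ consists of the $\sigma$-limits of sequences $x_k/t_k$ with $x_k\in A$ and $t_k\to+\infty$. For $\lambda\in\mathbb R$ and $u\in K^\infty_\sigma$, set
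$$C_\lambda:=\{x\in K:F(x)\nsubseteq\lambda q+\intP\},\qquad F^{G,\infty}_\sigma(u):=\inf\{\lambda:u\in(C_\lambda)^\infty_\sigma\}.$$
The colevel sets $C_\lambda$ satisfy
\begin{equation}\label{colev}
[\Psi_F<\lambda]\subseteq C_\lambda\subseteq[\Psi_F\leq\lambda].
\end{equation}
Hence $F^{G,\infty}_\sigma\geq M=F^{G,\infty}_\sigma(0)$. The flat directions are the nonzero elements of
$$N_F:=\{u\in K^\infty_\sigma:F^{G,\infty}_\sigma(u)=M\}.$$
By (\ref{colev}), if $\Psi_F(x_k)\to M$, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\tos d$, then $d\in N_F$.

A function $f$ on a topological space is \emph{regular-global-inf} (rgi) if each point $x$ with $f(x)>\inf f$ has a neighborhood $U$ with $\inf_Uf>\inf f$. By \cite[Proposition 4.2]{FHS}, the map $F$ is $\sigma q$-srgi on $Z\subseteq K$ exactly when $\Psi_F|_Z$ is rgi for $\sigma$. We take this as the definition. The other hypotheses of \cite{FHS} are as follows.
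\begin{description}
\item[$(A)$] The infimum of $\psi$ on each value $F(x)$ is attained.
\item[$(G)$] $F^{G,\infty}_\sigma(u)>F^{G,\infty}_\sigma(0)$ for all $u\in K^\infty_\sigma\setminus\{0\}$; that is, $N_F=\{0\}$.
\item[$(K_q^{set})$] Whenever $\lambda_n\downarrow M$, $x_n\in C_{\lambda_n}\cap K_n$ and $\|x_n\|\to\infty$, one can find a subsequence $(x_{n_k})$ and $w_k\in K$ with $w_k\preceq x_{n_k}$ and $\|w_k\|\le\|x_{n_k}\|$ for large $k$, and with $w_k/\|w_k\|\tos d\in K^\infty_\sigma\setminus\{0\}$.
\end{description}
Indices $n$ with $K_n=\emptyset$ are disregarded.

\begin{theorem}[{\cite[Theorem 5.2]{FHS}}]\label{old}
Let $K$ be convex and $\sigma$-closed, $F(K)$ be $P$-bounded, and $F$ be $\sigma q$-srgi on every $K_n$. If $(A)$, $(G)$ and $(K_q^{set})$ hold, then $l$-$SWEff(F)\neq\emptyset$.
\end{theorem}

Finally, $(E,\sigma)$ has \emph{Opial's property} \cite{Op} if
$$\liminf\|v_k\|<\liminf\|v_k+d\|$$
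for every bounded sequence $v_k\tos0$ and every $d\neq0$. Finite dimensional spaces have this property. So do Hilbert spaces and $\ell^p$, $1<p<\infty$, with the weak topology.

\section{New Asymptotic Conditions for Set-Valued Maps}

Let $\varphi$ be a scalarization. The map $F$ enters this section only through $\preceq$, and the definitions and theorems are valid for any preorder on $K$. Put
$$\delta(x):=\inf\{\|w\|:w\in K,\ w\preceq x\}.$$
Notice that $w\preceq x$ implies $\delta(x)\leq\delta(w)\leq\|w\|$. A sequence $(x_k)\subseteq K$ is \emph{minimizing} if $\varphi(x_k)\to\inf\varphi$. It has \emph{direction} $d$ if $\|x_k\|\to\infty$ and $x_k/\|x_k\|\tos d$; here $d=0$ is allowed. A minimizing sequence that has a direction is \emph{critical} if $\liminf\delta(x_k)/\|x_k\|>0$.

\begin{definition}
We consider the following conditions.
\begin{description}
\item[$(R)$] For each critical sequence $(x_k)$ with direction $d\neq0$, there is $\rho>0$ such that $x_k-\rho d\in K$ and $x_k-\rho d\preceq x_k$ for infinitely many $k$.
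\item[$(V)$] There is $\theta<1$ such that each critical sequence $(x_k)$ with direction $0$ admits, along a subsequence, points $w_k\preceq x_k$ and $e\in E$ with
$$\frac{w_k}{\|x_k\|}\tos e,\qquad\limsup\Big\|\frac{w_k}{\|x_k\|}-e\Big\|\leq\theta.$$
\item[$(K)$] Each critical sequence $(x_k)$ with direction $0$ admits, along a subsequence, points $w_k\preceq x_k$ with $\limsup\|w_k\|/\|x_k\|\leq1$ and $w_k/\|w_k\|\tos e\neq0$.
\item[$(B)$] There are $\lambda>\inf\varphi$ and $r>0$ such that for each $x\in[\varphi<\lambda]$ some $w\in K_r$ satisfies $w\preceq x$.
\end{description}
\end{definition}

\begin{remark}
Condition $(R)$ is modelled on the compatibility condition of \cite{BBGT} and the retractive directions of \cite{BT}. Condition $(V)$ asks that a fixed fraction of the noncompact part of $(x_k)$ can be removed. With $\theta=1$ it would always hold, by taking $w_k=x_k$. It is automatic in finite dimensions. It also holds if one can achieve $\|w_k\|\leq\eta\|x_k\|$ with a fixed $\eta<1/2$. The requirement on $\delta$ only reduces the number of sequences to be tested, so $\delta$ need not be computed in order to verify the conditions.
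\end{remark}

First we relate these conditions to those of Theorem \ref{old}.

\begin{proposition}\label{compare}
Let $\varphi=\Psi_F$. Then $(K_q^{set})$ implies $(K)$. Together, $(K_q^{set})$ and $(G)$ imply $(R)$ and $(V)$.
\end{proposition}
\begin{proof}
Let $(x_k)$ be minimizing with $\|x_k\|\to\infty$. Repeating each term finitely often and adding finitely many initial terms, we obtain a minimizing sequence $x_n'\in K_n$ with $\|x'_n\|\to\infty$. Choose $\lambda_n\downarrow M$ with $\lambda_n>\Psi_F(x'_n)$. By (\ref{colev}), condition $(K_q^{set})$ applies. Thus, along a subsequence of $(x_k)$, there are $w_k\preceq x_k$ with $\|w_k\|\leq\|x_k\|$ and $w_k/\|w_k\|\tos d\neq0$. This gives $(K)$.

The sequence $(w_k)$ is minimizing. If it is unbounded, then $d\in N_F$. So under $(G)$ it is bounded, and $\liminf\delta(x_k)/\|x_k\|=0$. Hence there are no critical sequences, and $(R)$ and $(V)$ hold. \qed
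\end{proof}

The next lemma takes the place of norm convergence. Instead of making one backward step, we go back almost as far as possible, and we show that this removes the whole $\sigma$-limit.

\begin{lemma}\label{slide}
Assume $(R)$. Let $(z_k)$ be minimizing with $r_k:=\delta(z_k)\to\infty$. Let $x_k\preceq z_k$ be such that $(x_k/r_k)$ is bounded and $x_k/r_k\tos e$. Then, along a subsequence, there are $y_k\preceq z_k$ with
$$\Big\|\frac{y_k}{r_k}-\Big(\frac{x_k}{r_k}-e\Big)\Big\|\to0.$$
\end{lemma}
\begin{proof}
If $e=0$, take $y_k=x_k$. Let $e\neq0$. The set
$$T_k:=\{t\in[0,r_k]:x_k-te\in K,\ x_k-te\preceq z_k\}$$
contains $0$. Choose $t_k\in T_k$ with $t_k>\sup T_k-1/k$, and put $y_k:=x_k-t_ke$. Then $(y_k)$ is minimizing, $(y_k/r_k)$ is bounded, and $\|y_k\|\geq\delta(y_k)\geq r_k$. Along a subsequence,
$$t_k/r_k\to\tau\in[0,1],\qquad\|y_k\|/r_k\to c\in[1,\infty).$$
It is enough to show that $\tau=1$.

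Suppose that $\tau<1$. Then $(y_k)$ is critical with direction $d=(1-\tau)e/c\neq0$. Take $\rho$ from $(R)$ and put $\eta:=\rho(1-\tau)/c>0$. For infinitely many $k$, the point $x_k-(t_k+\eta)e=y_k-\rho d$ lies in $K$ and satisfies $y_k-\rho d\preceq y_k\preceq z_k$. Since $\tau<1$ and $r_k\to\infty$, we also have $t_k+\eta\leq r_k$ for large $k$. Hence $t_k+\eta\in T_k$ for some $k>1/\eta$, contrary to the choice of $t_k$. \qed
\end{proof}

\begin{theorem}\label{reduction}
Condition $(B)$ holds if and only if $(R)$ and $(V)$ hold. If $\sigma$ is the weak topology, or is metrizable on $B_E$, this remains true when $\theta<1$ in $(V)$ is allowed to depend on the sequence.
\end{theorem}
\begin{proof}
Under $(B)$, the function $\delta$ is bounded along every minimizing sequence. So there are no critical sequences, and $(R)$ and $(V)$ hold.

Conversely, assume $(R)$ and $(V)$, and suppose that $(B)$ fails. Then there is a minimizing sequence $(z_k)$ with $r_k:=\delta(z_k)\to\infty$. Let $\Gamma$ be the set of real numbers $c$ for which, along some subsequence, there are $y_k\preceq z_k$ with
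\begin{equation}\label{gamma}
y_k/r_k\tos0,\qquad\|y_k\|/r_k\to c.
\end{equation}
By the definition of $r_k$, we have $\Gamma\subseteq[1,\infty)$.

The set $\Gamma$ is nonempty. Indeed, choose $x_k\preceq z_k$ with $\|x_k\|\leq r_k+1$, and pass to a subsequence along which $x_k/r_k$ is $\sigma$-convergent. Lemma \ref{slide} gives $y_k\preceq z_k$ with $(y_k/r_k)$ bounded and $\sigma$-null. A further subsequence satisfies (\ref{gamma}).

Now let $c\in\Gamma$, with $(y_k)$ as in (\ref{gamma}). Since $\delta(y_k)\geq r_k$, this sequence is critical with direction $0$. By $(V)$, along a subsequence there are $w_k\preceq y_k\preceq z_k$ and $e\in E$ with
$$w_k/r_k\tos ce,\qquad\limsup\|w_k/r_k-ce\|\leq\theta c.$$
Applying Lemma \ref{slide} to $(w_k)$ and passing to a further subsequence, we obtain $c'\in\Gamma$ with $c'\leq\theta c$. Thus $1\leq\inf\Gamma\leq\theta\inf\Gamma<\infty$, which is impossible.

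If $\theta$ depends on the sequence, the same step shows that $\Gamma$ has no least element. So it suffices to prove that $\inf\Gamma\in\Gamma$ under the additional assumption on $\sigma$. Let $c_j\in\Gamma$ tend to $\inf\Gamma$, with sequences $(y^j_k)_{k\in I_j}$ as in (\ref{gamma}). Deleting finitely many elements of each $I_j$, assume that $|\,\|y_k^j\|/r_k-c_j|<1/j$. All the vectors $y^j_k/r_k$ then lie in one ball, centered at $0$, of a closed separable subspace. The topology $\sigma$ is metrizable on this ball. For the weak topology, this holds because $E$ is reflexive by the Eberlein--\v Smulian theorem. Choose $k_1<k_2<\cdots$ with $k_j\in I_j$ such that $y^j_{k_j}/r_{k_j}$ is within $1/j$ of $0$ in this metric. The sequence $(y^j_{k_j})$ shows that $\inf\Gamma\in\Gamma$. \qed
\end{proof}

It is natural to ask whether $(K)$ can be used instead of $(V)$. The answer depends on the geometry of the space.

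\begin{theorem}\label{opial}
If $(E,\sigma)$ has Opial's property, then $(R)$ and $(K)$ imply $(B)$.

If it does not, there are a set $K\subseteq E$ with every $K_r$ norm compact and a bounded function $f:K\to\mathbb R$, $\sigma$-continuous on every $K_r$, with the following property. For $F(x)=\{f(x)q\}$ and $\varphi=\Psi_F=f$, conditions $(R)$ and $(K)$ hold, but $(B)$ fails and $l$-$WEff(F)=\emptyset$.
\end{theorem}
\begin{proof}
Assume Opial's property, $(R)$ and $(K)$, and suppose that $(B)$ fails. Take $z_k$ and $r_k$ as in the preceding proof. Along a subsequence, there are $x_k\preceq z_k$ with $\|x_k\|/r_k\to1$ and $x_k/r_k\tos e$. We may assume that $e\ne0$. Indeed, if $e=0$, then $(x_k)$ is critical with direction $0$. The points $w_k$ given by $(K)$ satisfy $\|w_k\|\geq r_k$, hence $\|w_k\|/r_k\to1$, and we use them in place of $x_k$.

Put $v_k:=x_k/r_k-e$. The points $y_k$ of Lemma \ref{slide} satisfy $\|y_k\|\geq r_k$. So, along a subsequence,
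$$\liminf\|v_k\|\geq1=\lim\|v_k+e\|,$$
which contradicts Opial's property.

Now suppose that Opial's property fails. After passing to a subsequence, there are $v_n\tos0$ and $d\neq0$ such that
$$\|v_n\|\to a,\qquad\|v_n+d\|\to b\leq a<\infty.$$
Since $B_E$ is $\sigma$-closed, $b\geq\|d\|>0$. If $\mathrm{dist}(v_n,\mathbb Rd)$ tended to $0$ along a subsequence, a further subsequence of $(v_n)$ would converge in norm, necessarily to $0$. This is excluded by $a>0$. So we may assume that $\mathrm{dist}(v_n,\mathbb Rd)\geq\varepsilon>0$ for all $n$.

Choose $t_n>0$ so that the line $\Lambda_n:=t_nv_n+\mathbb Rd$ is at distance $n$ from the origin. These parallel lines are pairwise disjoint. Put
$$K:=\bigcup_{n\geq1}\Lambda_n,\qquad f:=1/n\ \mbox{ on }\Lambda_n.$$
Each $K_r$ is a finite union of disjoint compact segments, so $f$ is $\sigma$-continuous on it. There is no bounded minimizing sequence. Hence $(B)$ fails, $f$ has no minimizer, and $l$-$WEff(F)=\emptyset$.

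Let $x_k\in\Lambda_{n_k}$ be any minimizing sequence with a direction $u$. Then $n_k\to\infty$ and
$$x_k/\|x_k\|=\alpha_kv_{n_k}+\beta_kd,\qquad0<\alpha_k=t_{n_k}/\|x_k\|\leq1/\varepsilon .$$
Since $\alpha_kv_{n_k}\tos0$, we have $\beta_kd\tos u$, and so $u\in\mathbb Rd$. Both $K$ and $f$ are invariant under translations by $\mathbb Rd$, which gives $(R)$. If $u=0$, then $\beta_k\to0$ and $\alpha_k\to1/a$. The points $w_k:=t_{n_k}(v_{n_k}+d)\in\Lambda_{n_k}$ then satisfy
$$f(w_k)=f(x_k),\qquad\|w_k\|/\|x_k\|\to b/a\leq1,\qquad w_k/\|w_k\|\tos d/b\neq0.$$
Thus $(K)$ holds. \qed
\end{proof}

\section{A Descent Condition in Place of Assumption $(A)$}

A \emph{descent} is a sequence $(x_k)$ with $x_{k+1}\prec x_k$ for all $k$. A \emph{lower bound} of it is a point $w$ with $w\preceq x_k$ for all $k$. Obtaining minimal elements from lower bounds of sequences is an idea of Br\'ezis and Browder \cite{BB}; see also the countably orderable sets of \cite{GZ}. In this section, we determine when it works for the relation $<^l$.

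\begin{definition}
The pair $(Y,P)$ has property $(L)$ if every $A\subseteq Y$ has a countable subset $A_0$ with $A_0+\intP=A+\intP$.
\end{definition}

\begin{proposition}\label{sep}
If $Y$ is separable, then $(Y,P)$ has property $(L)$.
\end{proposition}
\begin{proof}
Let $Q$ be countable and dense in $Y$. For each $y\in Q\cap(A+\intP)$, choose $a_y\in A$ with $y\in a_y+\intP$, and let $A_0$ consist of these points. Let $z\in a+\intP$ with $a\in A$. The open set $(a+\intP)\cap(z-\intP)$ contains $(a+z)/2$, and hence some $y\in Q$. Then $z\in y+\intP\subseteq a_y+\intP$. \qed
\end{proof}

The space $\ell^\infty$ with its positive cone does not have property $(L)$. To see this, let $A$ consist of the indicator functions of uncountably many subsets of $\mathbb N$, none of which contains another.

\medskip
\noindent{\bf Assumption $(A')$:} Either $(Y,P)$ has property $(L)$, or each value $F(x)$ is $P$-closed or contains a minimizer of $\psi|_{F(x)}$.
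\medskip

Clearly $(A)$ implies $(A')$. By Proposition \ref{sep}, every map into a separable space satisfies $(A')$.

\begin{theorem}\label{descent}
Let $D$ be any nonempty set and let $F:D\rightrightarrows Y$ satisfy $(A')$. Suppose that every descent in $D$ has a lower bound in $D$. Then for each $z\in D$ there is $\bar x\in l$-$WEff(F)$ with $\bar x\preceq z$.
\end{theorem}
\begin{proof}
Suppose that no $u\preceq z$ is weakly $l$-efficient. We construct points $x_\alpha\preceq z$, indexed by the countable ordinals $\alpha<\omega_1$, such that
\begin{equation}\label{chain}
x_\beta\prec x_\alpha\quad\mbox{and}\quad x_\alpha\not\prec x_\beta\qquad\mbox{whenever }\alpha<\beta.
\end{equation}
At stage $\beta$, there is $u\preceq z$ with $u\preceq x_\alpha$ for all $\alpha<\beta$. For $\beta=0$ take $z$, and for $\beta=\gamma+1$ take $x_\gamma$. For a limit ordinal, take a lower bound of the descent $(x_{\alpha_k})$, where $\alpha_k$ increases strictly to $\beta$. Since $u$ is not weakly $l$-efficient, there is $x_\beta\prec u$ with $u\not\prec x_\beta$. Then (\ref{chain}) holds, because $x_\alpha\prec x_\beta$ would give $u\prec x_\beta$.

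Assume first that $(L)$ holds, and apply it to $A=\bigcup_{\alpha<\omega_1}F(x_\alpha)$. There is $\gamma<\omega_1$ with $A_0\subseteq\bigcup_{\alpha\leq\gamma}F(x_\alpha)\subseteq F(x_\gamma)+P$. Therefore
$$F(x_{\gamma+1})\subseteq F(x_{\gamma+2})+\intP\subseteq A_0+\intP\subseteq F(x_\gamma)+\intP .$$
This says that $x_\gamma\prec x_{\gamma+1}$, contrary to (\ref{chain}).

Now assume the second alternative in $(A')$. A nonincreasing function from $\omega_1$ to $[-\infty,+\infty]$ is eventually constant, since its infimum is approached along countably many indices. So, for some $\gamma$, each of $\Psi_F$ and $\Theta_F$ takes the same value at $x_\gamma$ and $x_{\gamma+1}$. The set $F(x_\gamma)$ is $P$-proper, for otherwise $F(x_\gamma)+\intP=Y$ and $x_\gamma\prec x_{\gamma+1}$. Since $x_{\gamma+1}\prec x_\gamma$, we contradict Lemma \ref{strict}(i) or (ii). \qed
\end{proof}

For arbitrary values, property $(L)$ cannot be weakened.

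\begin{proposition}\label{Lsharp}
If $(Y,P)$ does not have property $(L)$, there is $F:[0,1]\rightrightarrows Y$ such that $\Psi_F$ is a real constant, every sequence in $[0,1]$ has a lower bound, and $l$-$WEff(F)=\emptyset$.
\end{proposition}
\begin{proof}
Let $A$ be a set for which $(L)$ fails. Choose recursively $a_\alpha\in A$, $\alpha<\omega_1$, with
$$a_\alpha+\intP\nsubseteq\{a_\beta:\beta<\alpha\}+\intP .$$
Passing to an uncountable subfamily, we may assume that the numbers $\psi(a_\alpha)$ are bounded from below. The sets $O_\alpha:=\{a_\beta:\beta\leq\alpha\}+\intP$ increase strictly and satisfy $O_\alpha+\intP=O_\alpha$. The real numbers $\inf\psi(O_\alpha)$ are nonincreasing, and hence constant for $\alpha\geq\alpha_0$, say.

Take a surjection $\pi:[0,1]\to[\alpha_0,\omega_1)$ and put $F(x):=O_{\pi(x)}$. Then $x\prec z$ if and only if $\pi(x)\geq\pi(z)$. Every countable subset of $\omega_1$ has an upper bound, so every sequence has a lower bound. Since $\omega_1$ has no largest element, no point is weakly $l$-efficient. \qed
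\end{proof}

\section{Existence Results for Weakly $l$-Efficient Solutions of (SOP)}

We begin with the coercive case. By Lemma \ref{strict}(i), assumption $(A)$ excludes descents in $\arg\min\Psi_F$. In view of Lemma \ref{strict}(iii), the next result therefore contains the coercive theorem \cite[Proposition 5.2]{FHS}, without its $P$-boundedness hypothesis.

\begin{proposition}
Let $X$ be a topological space and let $F:X\rightrightarrows Y$ satisfy $(A')$. Suppose that $\Psi_F$ is rgi, that $C_\lambda$ is relatively compact for some $\lambda>\inf\Psi_F$, and that every descent in $\arg\min\Psi_F$ has a lower bound. Then $l$-$WEff(F)\neq\emptyset$.
\end{proposition}
\begin{proof}
By (\ref{colev}), a minimizing sequence has a cluster point. Since $\Psi_F$ is rgi, this point belongs to $D:=\arg\min\Psi_F$. Every point below a point of $D$ lies in $D$. So Theorem \ref{descent} applies to $F|_D$, and its solutions solve the whole problem. \qed
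\end{proof}

For the noncoercive case, we use a sequential variant of the transfer continuity of Tian and Zhou \cite{TZ}.

\begin{definition}
A scalarization $\varphi$ is \emph{regular} if, for each bounded $\sigma$-convergent sequence $(x_k)\subseteq K$, there is $z\in K$ with $\varphi(z)\leq\liminf\varphi(x_k)$.
\end{definition}

\begin{lemma}\label{regular}
If $F$ is $\sigma q$-srgi on $K$, or on $K_n$ for infinitely many $n$, then $\Psi_F$ is regular.
\end{lemma}
\begin{proof}
Let $(x_k)$ be bounded and $x_k\tos x$. Only the case $\liminf\Psi_F(x_k)=M$ needs proof. Let $Z$ be $K$, or a set $K_n$ containing the sequence, on which $\Psi_F$ is rgi. Then $x\in Z$, and the infimum of $\Psi_F$ over each neighborhood of $x$ in $Z$ equals $M=\inf_Z\Psi_F$. Hence $\Psi_F(x)=M$. \qed
\end{proof}

The following theorem is the main result of this paper.

\begin{theorem}\label{main}
Let $\varphi$ be a scalarization of $F$ for which $(R)$ and $(V)$ hold. If $(E,\sigma)$ has Opial's property, $(V)$ may be replaced by $(K)$. Then $l$-$WEff(F)\neq\emptyset$ in each of the following cases.
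\begin{itemize}
\item[(i)] $(A')$ holds, $\varphi$ is regular, and every bounded $\sigma$-convergent descent in $\arg\min\varphi$ has a lower bound.
\item[(ii)] $(A')$ holds, and every bounded $\sigma$-convergent descent in $K$ has a lower bound.
\item[(iii)] $B_E$ is $\sigma$-compact, and each level set $\{x\in K:x\preceq z\}$, $z\in K$, is $\sigma$-closed in $K$.
\end{itemize}
In case (iii), there is even an $l$-efficient solution. If $(A)$ holds, or if the values of $F$ are $P$-closed and $P$-proper, the solutions are strict weakly $l$-efficient.
\end{theorem}
\begin{proof}
By Theorem \ref{reduction} or Theorem \ref{opial}, condition $(B)$ holds with some $\lambda$ and $r$. In case (i), put $S:=\arg\min\varphi$. By $(B)$, there is a minimizing sequence in $K_r$. It has a $\sigma$-convergent subsequence, so $S\neq\emptyset$ by regularity. In cases (ii) and (iii), put $S:=[\varphi<\lambda]$.

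Let $D:=S\cap K_r$. Since $\varphi$ is a scalarization, $x\preceq z\in S$ implies $x\in S$. Together with $(B)$, this gives
\begin{equation}\label{dom}
x\preceq z\in S\quad\Longrightarrow\quad w\preceq x\ \mbox{ for some }w\in D.
\end{equation}
In particular, $D\neq\emptyset$.

Consider cases (i) and (ii). A descent in $D$ has a $\sigma$-convergent subsequence, which is again a descent and so has a lower bound. This point is a lower bound of the whole descent, and by (\ref{dom}) it can be taken in $D$. Theorem \ref{descent} gives $\bar x\in l$-$WEff(F|_D)$. Let $x\in K$ with $x\prec\bar x$. By (\ref{dom}), there is $w\in D$ with $w\preceq x$. Then $w\prec\bar x$, so $\bar x\prec w\preceq x$. Thus $\bar x\in l$-$WEff(F)$.

In case (iii), let $H\subseteq D$ be a nonempty chain for $\preceq$. The sets $\{x\in K_r:x\preceq z\}$, $z\in H$, are nonempty, nested, $\sigma$-compact subsets of $D$. A common point is a lower bound of $H$. By Zorn's lemma, $F|_D$ has an $l$-efficient solution $\bar x$. If $x\in K$ and $x\preceq\bar x$, take $w$ from (\ref{dom}). Then $w\preceq\bar x$, so $\bar x\preceq w\preceq x$. Hence $\bar x$ is $l$-efficient for $F$.

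The last assertion is Lemma \ref{strict}(iii). \qed
\end{proof}

In terms of the asymptotic function of \cite{FHS}, we obtain the following corollary.

\begin{corollary}\label{cor}
Assume $(K_q^{set})$. Suppose either that $(G)$ holds, or that $(E,\sigma)$ has Opial's property and for each $u\in N_F$ there is $\rho>0$ with
\begin{equation}\label{flat}
x-\rho u\in K\quad\mbox{and}\quad F(x-\rho u)\leq^lF(x)\qquad\mbox{for all }x\in K.
\end{equation}
Then Theorem \ref{main} applies with $\varphi=\Psi_F$. In particular:
\begin{itemize}
\item[(a)] If $(A)$ holds and $F$ is $\sigma q$-srgi on $K$, or on infinitely many $K_n$, then $l$-$SWEff(F)\neq\emptyset$.
\item[(b)] If $B_E$ is $\sigma$-compact and the level sets are $\sigma$-closed in $K$, then (SOP) has an $l$-efficient solution.
\end{itemize}
\end{corollary}
\begin{proof}
The direction of a critical sequence belongs to $N_F$, so (\ref{flat}) implies $(R)$. The remaining asymptotic hypotheses follow from Proposition \ref{compare}. In (a), $\Psi_F$ is regular by Lemma \ref{regular}, and $\arg\min\Psi_F$ contains no descent by Lemma \ref{strict}(i). So case (i) of Theorem \ref{main} applies. Part (b) is case (iii). \qed
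\end{proof}

\begin{remark}
Part (a) contains Theorem \ref{old}, without convexity of $K$ or $P$-boundedness of $F(K)$.

Part (b) applies to $l$-colevel closed maps, that is, maps for which $\{x:F(x)\nsubseteq A+\intP\}$ is closed for every $A\subseteq Y$. Indeed, for $A=Y\setminus(y-P)$ this set is $\{x:y\in F(x)+P\}$, and level sets are intersections of such sets. Thus \cite[Corollary 5.3]{FHS} extends to infinite dimensions, without $(A)$ or $P$-boundedness, and with an efficient solution in the conclusion.
\end{remark}

The solutions found in \cite{FHS} are minimizers of $\Psi_F$. For solutions of this kind, our conditions give an exact criterion.

\begin{corollary}
Let $(A)$ hold. Then (SOP) has a strict weakly $l$-efficient solution that minimizes $\Psi_F$ if and only if $\Psi_F$ is regular and $(R)$ and $(V)$ hold for $\varphi=\Psi_F$ and the preorder defined by $\Psi_F(x)\leq\Psi_F(z)$.
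\end{corollary}
\begin{proof}
Under these conditions, Theorem \ref{reduction} gives a bounded minimizing sequence, and regularity gives a minimizer. By Lemma \ref{strict}(i), it lies in $l$-$SWEff(F)$. Conversely, a minimizer can serve as $z$ in the definition of regularity and as $w$ in $(B)$ for this preorder. Then $(R)$ and $(V)$ follow from Theorem \ref{reduction}. \qed
\end{proof}

In the first example, Theorem \ref{main} applies although four hypotheses of Theorem \ref{old} fail.

\begin{example}
Let $E=\mathbb R\times\ell^2$ with the weak topology, $Y=\mathbb R^2$, $P=\mathbb R^2_+$ and $q=(1,1)$. The set $K=\{(s,z)\in E:z_j\in\{0,1\}\mbox{ for all }j\}$ is weakly closed and nonconvex, and $K^\infty_\sigma=\mathbb R\times\{0\}$. Let $\langle s\rangle$ be the fractional part of $s$, and put
$$F(s,z)=\Big\{(a,b):(1+\langle s\rangle)a+b\geq\sum_j2^{-j}z_j-\frac1{1-\langle s\rangle}\Big\}.$$
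Here $\Psi_F\equiv-\infty$, so $(A)$ fails at every point. Also $N_F=\mathbb R\times\{0\}$, so $(G)$ fails, and $F(K)=\mathbb R^2$ is not $P$-bounded. The minimizing sequence $(0,e_1+\dots+e_k)$ has direction $0$, so normalized sequences need not converge in norm.

Take $\varphi=\Psi_F$, which is regular. Condition $(R)$ holds for $d=(d_1,0)$ with $\rho=1/|d_1|$. Since $(\langle s\rangle,0)\preceq(s,z)$, condition $(V)$ holds with $\theta=0$. Along a descent, $\langle s\rangle$ is constant and $(\langle s\rangle,0)$ is a lower bound. Thus Theorem \ref{main}(i) applies; the solutions are the points $(s,0)$. Notice that $F(K)$ has no weakly minimal point. By contrast, the proof of Theorem \ref{old} always produces one, namely a minimizer of $\psi$ on $F(K)$.
\end{example}

The next example shows that the descent condition in Theorem \ref{main}(i) cannot be omitted. By Proposition \ref{Lsharp}, neither can $(A')$.

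\begin{example}
Keep $Y$, $P$ and $q$ as above, and let $K=[0,1]\subseteq\mathbb R$. Put $g(0)=1$, $g(x)=x$ for $x>0$, and
$$F(x)=\{(a,b):a>0,\ b>0,\ ab\geq g(x)\}.$$
Then $\Psi_F\equiv0$, and all hypotheses of Theorem \ref{old} except $(A)$ hold. But $x\prec z$ if and only if $g(x)<g(z)$, so $l$-$WEff(F)=\emptyset$.
\end{example}

Finally, Opial's property cannot be omitted from Corollary \ref{cor}, even in uniformly convex spaces.

\begin{example}
Let $E=L^p(0,1)$ with the weak topology, where $1<p<\infty$ and $p\neq2$. Following the idea of \cite{Op}, let $h$ be $1$-periodic, equal to $1$ on $[0,2/3)$ and to $-2$ on $[2/3,1)$. The functions $v_n(t)=h(nt)$ tend weakly to $0$. For a constant $c$,
$$\|v_n+c\|^p=\tfrac23|1+c|^p+\tfrac13|2-c|^p.$$
The derivative at $c=0$ is $p(2-2^{p-1})/3\neq0$. So, for a suitable constant function $d$, the construction in Theorem \ref{opial} can be made with $b<a$. The replacements found there for direction $0$ then satisfy $\|w_k\|\leq\|x_k\|$ for large $k$. For a nonzero direction we take $w_k=x_k$. Hence $(K_q^{set})$ holds.

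Moreover, $K^\infty_\sigma\subseteq\mathbb Rd$. Indeed, let $x_k\in\Lambda_{n_k}$, $\tau_k\to\infty$ and $x_k/\tau_k\tos u$. The sequence $(x_k/\tau_k)$ is bounded, and therefore so is $(t_{n_k}/\tau_k)$. Along a subsequence, $n_k$ is constant or tends to infinity. In both cases $t_{n_k}v_{n_k}/\tau_k\tos0$, so $u\in\mathbb Rd$. Thus (\ref{flat}) holds. The map $F$ also satisfies $(A)$ and is $\sigma q$-srgi on every $K_n$, but $l$-$WEff(F)=\emptyset$.
\end{example}

\section{Conclusions}

We have extended the noncoercive existence theorem of \cite{FHS} to nonconvex feasible sets, images that are unbounded from below, general scalarizations and problems with flat directions. Conditions $(R)$ and $(V)$ characterize the reduction of the problem to a bounded set, and $(K)$ can take the place of $(V)$ precisely in spaces with Opial's property. Assumption $(A)$ has been replaced by a condition on descents, which suffices for arbitrary values precisely when the ordered image space has property $(L)$. With closed level sets and a $\sigma$-compact unit ball, the same asymptotic conditions give efficient solutions.

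\end{document}
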